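# Twisted rare regions and Griffiths relaxation of noisy oscillators on hierarchical modular networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical modular architecture has been proposed to give synchronization dynamics a Griffiths-like phase, in which slow fluctuations arise without tuning to a critical point. We prove that such a phase exists for identical Kuramoto oscillators with white noise, in equilibrium, and determine its disorder-averaged relaxation laws up to constants in the exponent. Consider the standard random hierarchy, with a fixed number $\alpha\ge2$ of links between sibling modules. At every positive coupling there is no global synchrony, and the autocorrelation of a phase decays as $\exp[-\Theta(\sqrt t)]$. The autocorrelation of the phase lag across an edge decays far more slowly, as $\exp[-\Theta(\log^2t)]$, and the relaxation time on $N$ nodes is $\exp[\Theta(\sqrt{\log N})]$ with high probability. The slower law comes from rare regions that trap a winding number. We also obtain the laws for random link numbers with Poisson-type or Weibull-type tails (of index at least one). For an exponential tail, the lag autocorrelation lies between two powers of $t$, with exponents that tend to zero at strong coupling. The graph Laplacian of these networks, previously thought to explain their slow dynamics through a Lifshitz tail, has no such tail.

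---

Structural brain networks consist of modules nested inside modules. Moretti and Muñoz [1] found that activity spreading on such networks is slow over a whole range of parameters. They identified this range as a Griffiths phase, a regime dominated by rare regions of atypical structure.

Villegas, Moretti and Muñoz [2] carried this idea over to synchronization. For identical Kuramoto oscillators they derived a decay $e^{-c\sqrt t}$ from a numerically observed Lifshitz tail of the Laplacian. They also proposed that noise would carry the system among metastable states and so produce slow fluctuations without fine tuning. The picture has since been developed by simulation and linear theory [3–5]. A mathematical analysis exists for noisy oscillators on a non-random hierarchical lattice in a mean-field limit [6], where there are no rare regions.

The theory of disordered magnets suggests what to expect [7]. An ordered Ising region must cross a barrier to flip, and the resulting slow decay is known rigorously [8–10]. An ordered region of $n$ continuous spins simply rotates, in a time of order $n$. Weighing this against its probability $e^{-cn}$ gives Bray's prediction $e^{-c\sqrt t}$ [11]; see [12] for rigorous upper bounds on lattices. Phase oscillators, however, can also wind around a cycle [13]. On a single ring this is known to cause metastability in the low-temperature limit [14, 15].

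Here we show that both mechanisms act on hierarchical modular networks at every fixed noise level, and that they govern different observables. Phases obey Bray's law. Phase lags remember winding numbers and decay more slowly than any stretched exponential. We prove matching upper and lower bounds in both cases.

On a finite simple graph, identical noisy oscillators obey

$$
d\theta_x=k\sum_{y\sim x}\sin(\theta_y-\theta_x)\,dt+\sqrt2\,dB_x(t),\tag{1}
$$

where the $B_x$ are independent Brownian motions. We work in the rotating frame, and $k>0$ is the coupling in units of the noise. The dynamics is reversible for the Gibbs measure

$$
\mu(d\theta)\propto\exp\Big[k\sum_{\text{edges }xy}\cos(\theta_x-\theta_y)\Big]d\theta .
$$

We write $\langle\cdot\rangle$ for stationary averages, $\|\cdot\|$ for the norm of $L^2(\mu)$, $P_t$ for the semigroup, and $\mathcal E(f)=\langle|\nabla f|^2\rangle$. The *relaxation time*, or Poincaré constant, is the least $\tau$ such that $\operatorname{Var}f\le\tau\,\mathcal E(f)$ for all $f$. It is the inverse of the spectral gap.

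## Results

### Relaxation laws in hierarchical modular networks

Fix an integer $M\ge2$ and a random variable $A$ with values in $\{1,2,\dots\}$. Put $n_l=M2^l$. The network $G_s$ has $N=n_s$ nodes, divided for each $l\le s$ into consecutive *$l$-blocks* of size $n_l$. Every $0$-block is a clique.

For $l\ge1$, the two halves of each $l$-block are joined by a *bundle* of level $l$. The number of links in the bundle is a copy of $A$, and each link joins a uniform node of one half to a uniform node of the other. All choices are independent. Repeated links are merged, so the graph is simple and unweighted. We write $\mathbb P$ and $\mathbb E$ for this randomness.

We treat three classes of laws, each with an associated function $\Phi$.

- **(I)** $A=\alpha$ is constant and $\alpha\ge2$. This is the network of [2]. Here $\Phi(h)=h^2$.
- **(II)** $-\log\mathbb P(A\ge a)\asymp F(a):=a^b$ for large $a$, where $1\le b<\infty$. Here $\Phi(h)=h^{2-1/b}$.
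- **(III)** $-\log\mathbb P(A\ge a)\asymp F(a):=a\log a$ for large $a$, as for a Poisson variable conditioned to be positive. Here $\Phi(h)=h\log h$.

The symbol $\asymp$, like $\Theta$, means that the ratio lies between two positive constants. Constants $c,C>0$ may depend on $k$, $M$ and the law of $A$, and may change from line to line.

Let $o$ be the first node, and let $j_{xy}=\sin(\theta_y-\theta_x)$ be the *lag* across an edge. It has mean zero, by the symmetry $\theta\to-\theta$. Define

$$
\mathcal C_s(t)=\mathbb E\big\langle\cos[\theta_o(t)-\theta_o(0)]\big\rangle,\qquad
\mathcal J_s(t)=\mathbb E\,\frac1{\deg o}\sum_{y\sim o}\big\langle j_{oy}(t)\,j_{oy}(0)\big\rangle .
$$

The law of $G_s$ is invariant under a transitive group, so these are also averages over all nodes. By reversibility each bracket has the form $\|P_{t/2}f\|^2$. It is therefore non-negative and non-increasing in $t$.

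**Theorem 1.** *Let $A$ belong to class (I), (II) or (III), and let $k>0$ be arbitrary.*

*(a) There is no global synchrony: $\mathbb E\langle|N^{-1}\sum_xe^{i\theta_x}|^2\rangle\le C/N$.*

*(b) The limits $\mathcal C=\lim_s\mathcal C_s$ and $\mathcal J=\lim_s\mathcal J_s$ exist for $t\ge1$. As $t\to\infty$,*

$$
-\log\mathcal C(t)\asymp\sqrt t,\qquad-\log\mathcal J(t)\asymp\Phi(\log t).
$$

*(c) With probability tending to one, the relaxation time $\tau_N$ of $G_s$ satisfies $\log\tau_N\asymp\Phi^{-1}(\log N)$.*

*(d) In class (II) with $b=1$, let $\gamma_-(k)$ and $\gamma_+(k)$ be the lower and upper limits of $-\log\mathcal J(t)/\log t$. Then $0<\gamma_-(k)\le\gamma_+(k)<\infty$ for every $k$, and $\gamma_+(k)\to0$ as $k\to\infty$.*

| Links per bundle | Lag autocorrelation $\mathcal J(t)$ | Relaxation time $\tau_N$ |
|---|---|---|
| fixed $\alpha\ge2$ | $\exp[-\Theta(\log^2t)]$ | $\exp[\Theta(\sqrt{\log N})]$ |
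| tail $e^{-\Theta(a^b)}$ | $\exp[-\Theta((\log t)^{2-1/b})]$ | $\exp[\Theta((\log N)^{b/(2b-1)})]$ |
| Poisson | $t^{-\Theta(\log\log t)}$ | $N^{\Theta(1/\log\log N)}$ |
| geometric | $t^{-\Theta(1)}$ | $N^{\Theta(1)}$ |

### The Laplacian has no Lifshitz tail

The first law in (b) has the form predicted in [2], but its origin is different. Let $\mathbf L$ be the Laplacian of $G_s$. The linearized noiseless relaxation studied in [2] is governed by $N^{-1}\operatorname{tr}e^{-t\mathbf L}$.

**Proposition 2.** *For $M\le t\le N$, one has $N^{-1}\mathbb E\operatorname{tr}e^{-t\mathbf L}\ge e^{-2\mathbb EA}/(2t)$.*

*Proof.* The expected number of links of level above $l$ at a given node is at most

$$
\sum_{i>l}\mathbb EA/n_{i-1}=2\,\mathbb EA/n_l.\tag{2}
$$

So the number $|\partial\Lambda|$ of edges leaving an $l$-block $\Lambda$ has mean at most $2\mathbb EA$. The normalized indicators of the $l$-blocks are orthonormal, with Rayleigh quotients $|\partial\Lambda|/n_l$. Jensen's inequality, applied to their spectral measures and then to $\mathbb E$, gives the lower bound $n_l^{-1}\exp(-2t\,\mathbb EA/n_l)$. Choose $t\le n_l<2t$. ∎

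The zero mode contributes only $1/N$. The infinite network therefore has no Lifshitz tail, and a stretched-exponential fit to its linear dynamics can hold only over a finite time window.

### Coherent rare regions and the stretched exponential

We first prove $\mathcal C(t)\ge e^{-C\sqrt t}$. We need $n$ nodes that stay coherent at the given $k$, however small, and that occur with probability $e^{-Cn}$. Sibling blocks may share only two links, so we borrow links from higher levels.

Put $m_g=m_0(g+1)^2$, $L_0=0$ and $L_{g+1}=L_g+1+m_g$. We define recursively an event $H_g$ for an $L_g$-block, together with $2^g$ *hubs* in the block, one of which is the *root*. The event $H_0$ is certain, and its hub is the first node. The event $H_{g+1}$ requires two things:

- Both halves of the leftmost $(L_g+1)$-block satisfy $H_g$. Call their roots $u$ and $u'$.
- Each of the next $m_g$ bundles above that block links both $u$ and $u'$ to the first node of its right half.

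The new root is $u$. A bundle of level $l$ contains two prescribed links with probability at least $\mathbb P(A\ge2)\,n_l^{-4}$. Since $L_g=O(g^3)$, we get

$$
\mathbb P(H_{g+1})\ge\mathbb P(H_g)^2e^{-C(g+1)^5}.
$$

The series $\sum_g2^{-g}(g+1)^5$ converges, so $\mathbb P(H_g)\ge e^{-Cn}$ with $n=2^g$.

On $H_g$, keep only the prescribed links and integrate out the nodes that are not hubs. What remains is a tree on the hubs. The phase increments along its edges are independent, and an increment $\phi$ of generation $i$ has density proportional to $I_0(2k\cos(\phi/2))^{m_i}$, where $I_0$ is the modified Bessel function. Laplace's method gives $\langle e^{i\phi}\rangle\ge1-C/m_i$.

A path in the tree uses each generation at most twice. For large $m_0$, any two hubs therefore satisfy $\langle\cos(\theta_x-\theta_y)\rangle\ge1/2$. By Ginibre's inequality (see Methods), this remains true in the full network.

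Let $f=\sum_{\rm hubs}e^{i\theta_x}$. Then $\|f\|^2\ge n^2/2$ and $\mathcal E(f)=n$. Jensen's inequality for the spectral measure gives $\|P_{t/2}f\|^2\ge\frac12n^2e^{-2t/n}$. By the triangle inequality, some hub has autocorrelation at least $\frac12e^{-2t/n}$. Averaging over the nodes of the block gives, for $s\ge L_g$,

$$
\mathcal C_s(t)\ge\frac{\mathbb P(H_g)}{2n_{L_g}}\,e^{-2t/n}\ge e^{-Cn-2t/n}.
$$

Taking $n\asymp\sqrt t$ proves the claim.

### Twisted rare regions and the memory of phase lags

We next construct, with probability $e^{-C\Phi(h)}$, a region that holds a winding number for a time $e^{ch}$. This needs of order $h$ prescribed edges. Putting them in few bundles is penalized by the tail of $A$. Spreading them over many levels is penalized by the growth of the blocks. The function $\Phi$ expresses the best compromise.

**The ring.** For a large integer $h$, set

$$
q=h\ \text{ in class (I)},\qquad q=\lceil h^{1-1/b}\rceil\ \text{ in class (II)},\qquad q=1\ \text{ in class (III)},\tag{3}
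$$

and $m=\lceil\sqrt{h/q}\,\rceil$. Then $qm^2\sim h$ and $m=o(h)$. In class (I) we have $m=1$, and otherwise $m\to\infty$.

Fix a large integer $R$, and let $l_0$ be the least level with $n_{l_0}\ge Rm$. A block $\Lambda$ of level $l_0+qR$ consists of its leftmost $l_0$-block $\Lambda_0$ and the right halves $\Lambda_1,\dots,\Lambda_{qR}$ added at the successive levels. Its size satisfies $|\Lambda|\le MRm\,2^{qR}$.

Choose disjoint *cores* $X_1,\dots,X_R\subset\Lambda_0$ and sets $Y_u\subset\Lambda_u$, all of size $m$. Core indices are read modulo $R$. Call $\Lambda$ a *ring* if:

- $\Lambda_0$ spans at most twice its expected number of edges, which is $O(Rm)$.
- For each $u$, the edges of the bundle attaching $\Lambda_u$ are exactly the $2m^2$ pairs between $Y_u$ and $X_u\cup X_{u+1}$.

The first condition has probability at least $1/2$. In class (I), each bundle meets the second with probability at least $|\Lambda|^{-2\alpha}\ge e^{-Cq}$.

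In the other classes, the tail assumption gives $\mathbb P(2m^2\le A\le Cm^2)\ge e^{-CF(m^2)}$. Given $A=a$ in this range, require that the first $2m^2$ links enumerate the prescribed pairs and that the others repeat them. This has probability at least

$$
\frac{(2m^2)!}{(2m^2)^{2m^2}}\Big(\frac{2m^2}{|\Lambda|^2}\Big)^a\ge e^{-Cqm^2}.
$$

There are $qR$ independent bundles, and $qF(m^2)+q^2m^2=O(\Phi(h))$. Thus in every class

$$
\mathbb P(\Lambda\text{ is a ring})\ge e^{-C_R\Phi(h)},\qquad|\Lambda|\le e^{C_R\Phi(h)},\tag{4}
$$

where $C_R$ does not depend on $k$.

**The free energy.** For now, give a ring its own Gibbs measure, without the rest of the network. Put

$$
z_i=\frac1m\sum_{x\in X_i}e^{i\theta_x},\qquad\rho_i=\frac{|z_i+z_{i+1}|}2,\qquad\Sigma_u=\sum_{y\in Y_u}e^{i\theta_y}.
$$

Bundle $u$ contributes $km\operatorname{Re}[\overline{\Sigma_u}(z_u+z_{u+1})]$ to the exponent. By rotation invariance, integrating out $\Lambda_u$ gives a factor proportional to $\exp[m^2\psi_u(\rho_u)]$, where

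$$
\psi_u(\rho)=m^{-2}\log\big\langle e^{2km\rho\operatorname{Re}\Sigma_u}\big\rangle_u
$$

and $\langle\cdot\rangle_u$ is the Gibbs average of $\Lambda_u$ alone. This function is convex and vanishes at zero.

In class (I), $\psi_u$ equals $\psi(\rho):=\log I_0(2k\rho)$. In the other classes,

$$
m^{-1}\log I_0(2km\rho)\le\psi_u(\rho)\le2k\rho.
$$

For the lower bound, expand the exponential in its Fourier series, whose coefficients are non-negative. Every character has non-negative mean by Ginibre's inequality, so we may keep only the constant term. In these classes, therefore, $\psi_u$ converges uniformly to $\psi(\rho):=2k\rho$.

The edges inside $\Lambda_0$ contribute a factor $e^{o(h)}$. Confining each core phase to an arc of fixed length has Lebesgue probability $e^{-O(Rm)}=e^{-o(h)}$. It follows that the core phases have normalized density

$$
\exp[-hU(z)+o(h)],\qquad U(z)=\sum_{i=1}^R[\psi(1)-\psi(\rho_i)].\tag{5}
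$$

The error is uniform over phases and over all rings.

**The winding sector.** If all $\rho_i\ge0.8$, then $\operatorname{Re}(\bar z_iz_{i+1})>0$. The angles $\phi_i=\arg(z_{i+1}/z_i)\in(-\pi/2,\pi/2)$ are then defined, and their sum is locally constant. Let $\Omega$ be the compact subset of $\{|z_i|\le1\text{ for all }i\}$ on which all $\rho_i\ge0.8$ and $\sum_i\phi_i=2\pi$.

Put

$$
w(\phi)=\psi(1)-\psi(\cos(\phi/2)),\qquad\Delta=\psi(1)-\psi(0.9)>0.
$$

The function $w$ is even and increases on $[0,\pi/2]$. It is strictly convex on some interval $[-\delta,\delta]$, because $w''(0)=\psi'(1)/4>0$. The *twisted states* are those with all $|z_i|=1$ and all $\phi_i=2\pi/R$. Since $\psi'\le2k$, their free energy is

$$
U_*=Rw(2\pi/R)\le k\pi^2/R.
$$

Take $R$ so large that $U_*<\min\{\Delta/2,w(\delta)\}$ and $\cos(\pi/R)>0.9$.

The twisted states are then the only minimizers of $U$ on $\Omega$. Indeed, on $\Omega$ we have $\rho_i\le\cos(\phi_i/2)$, with equality only if $|z_i|=|z_{i+1}|=1$. Hence $U\ge\sum_iw(\phi_i)$. If $U\le U_*$, all $|\phi_i|$ are less than $\delta$, and strict convexity forces a twisted state.

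Let $\zeta$ be $0$ below $0.8$, $1$ above $0.9$, and linear in between. Set $v=\mathbf 1_\Omega\prod_i\zeta(\rho_i)$. This is a Lipschitz function of the phases with $|\nabla v|\le C$, and its gradient vanishes unless $U\ge\Delta$. By (5),

$$
\|v\|^2\ge e^{-hU_*-o(h)},\qquad\frac{\mathcal E(v)}{\|v\|^2}\le e^{-h\Delta/2+o(h)}.\tag{6}
$$

Also by (5), under the probability measure $v^2\mu/\|v\|^2$ the vector $z$ concentrates near the twisted states as $h\to\infty$.

**The lags detect the winding.** Let $f$ be the average of the $2m^2$ lags of the first bundle, oriented from $X_1$ to $Y_1$ and from $Y_1$ to $X_2$:

$$
f=(2m)^{-1}\operatorname{Im}[\overline{\Sigma_1}(z_2-z_1)].
$$

Given the cores, the mean of $\Sigma_1$ points along $z_1+z_2$ and has modulus $m\psi_1'(\rho_1)/(2k)$. Therefore

$$
\langle f\mid\text{cores}\rangle=\frac{\psi_1'(\rho_1)}{4k\rho_1}\operatorname{Im}(\bar z_1z_2).
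$$

Convexity gives $\psi_1'(\rho)\ge\psi_1(\rho)/\rho$, so this expression is bounded below by a positive constant near the twisted states. As $|f|\le1$, there is $\kappa>0$ such that $\langle fv^2\rangle\ge\kappa\|v\|^2$ for large $h$.

**Lower bound on $\mathcal J$.** Require in addition that the rest of the network touch $\Lambda$ at a single node. Let $a_0$ be the least possible value of $A$. It suffices that the next bundle have $a_0$ links, all ending at the first node of $\Lambda$, and that no higher bundle touch $\Lambda$. This event is independent of the ring. By Jensen's inequality its probability is at least

$$
\mathbb P(A=a_0)\,|\Lambda|^{-a_0}\prod_{i\ge1}(1-2^{-i})^{\mathbb EA}.
$$

On this event, rotation invariance shows that the marginal of $\mu$ on $\Lambda$ is exactly the measure studied above.

For the dynamics on the whole network, $\langle[v(\theta(t))-v(\theta(0))]^2\rangle\le2t\,\mathcal E(v)$. By Cauchy–Schwarz,

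$$
\langle v^2P_tf\rangle\ge\langle v^2f\rangle-\big\langle|v^2(\theta(t))-v^2(\theta(0))|\big\rangle\ge\kappa\|v\|^2-2\|v\|\sqrt{2t\,\mathcal E(v)}.
$$

Choose $h=\lceil4\log t/\Delta\rceil$. By (6), the right side is at least $\kappa\|v\|^2/2$ for large $t$. Since $\|v^2\|\le\|v\|$, we obtain $\|P_tf\|\ge\kappa\|v\|/2$.

One of the lags making up $f$ thus has autocorrelation at least $\kappa^2\|v\|^2/4$ at time $2t$, and hence at time $t$. Degrees in $\Lambda$ are at most $|\Lambda|+a_0$. Averaging over the nodes of $\Lambda$, using (4) and enlarging $C_R$, we find for all large $s$

$$
\mathcal J_s(t)\ge\exp[-C_R\Phi(h)-hU_*-o(h)].\tag{7}
$$

This proves $\mathcal J(t)\ge e^{-C\Phi(\log t)}$.

For $b=1$ we have $\Phi(h)=h$ and $\Delta=k/5$, and the conditions on $R$ do not involve $k$. Equation (7) gives

$$
\gamma_+(k)\le\frac{20C_R}k+\frac{20\pi^2}R.
$$

Letting $k\to\infty$ and then $R\to\infty$ proves the last assertion of (d).

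**Lower bound on $\tau_N$.** Choose $h=\lfloor\Phi^{-1}(c\log N)\rfloor$ with $c$ small. The $N/|\Lambda|$ blocks are rings independently, so by (4) a ring exists with probability tending to one.

Select the first ring, which requires no knowledge of higher bundles. By (2), at most $\sqrt h$ links leave it, with probability tending to one. They change its marginal density by a factor $e^{o(h)}$, so (6) still holds. Reflection reverses the winding, whence $\mu(v\ne0)\le1/2$ and $\operatorname{Var}v\ge\|v\|^2/2$. Thus $\tau_N\ge e^{h\Delta/2-o(h)}$, which is the lower bound in (c).

### Matching upper bounds

It remains to show that no other structure produces slower decay. Put $p=1-e^{-2k}$. Given the phases, declare the edges *active* independently, edge $xy$ with probability

$$
1-\exp[-k-k\cos(\theta_x-\theta_y)]\le p.
$$

This is an Edwards–Sokal representation [16]. An inactive edge carries the constant weight $e^{-k}$. Given the active edges, the law of the phases is therefore invariant under independent rotations of the active clusters.

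The active edges are dominated by independent bond percolation with parameter $p$. Write $K(x)$ for the cluster of $x$ in that percolation, and $K(S)=\bigcup_{x\in S}K(x)$. Let $\chi_x$ be the mean of $|K(x)|$ on a fixed graph, and $B_r(x)$ the graph ball of radius $r$. The following lemmas are proved in Methods.

**Lemma 3.** *There are $c,D>0$ such that, for all $s$, $r\ge1$ and $u>0$, each of the events $|B_r(o)|>ur^D$, $|K(o)|>u$ and $\chi_o>u$ has probability at most $2e^{-cu}$.*

**Lemma 4.** *For $s\ge L\ge1$ and $t\ge1$,*

$$
|\mathcal C_s(t)-\mathcal C_L(t)|+|\mathcal J_s(t)-\mathcal J_L(t)|\le Ct^D2^{-L/2}.
$$

**Lemma 5.** *For all large $h$, uniformly in $s$, one has $\mathbb P(\tau_N>e^{Ch})\le Ne^{-c\Phi(h)}$.*

Cluster rotations give $\sum_y\langle\cos(\theta_o-\theta_y)\rangle\le\chi_o$, so Lemma 3 proves (a). Lemma 4 gives the existence of the limits in (b). Lemma 5, with $c\Phi(h)$ just above $2\log N$, completes (c).

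**Phases.** Let $f_t=P_te^{i\theta_o}$. Then $|f_t|\le1$, and rotating all phases by $a$ multiplies $f_t$ by $e^{ia}$. Expand $f_t$ in a Fourier series in the rotation angles of the active clusters. The indices of each mode sum to one, so the constant mode is absent. By Parseval,

$$
\langle|f_t|^2\mid\text{active edges}\rangle\le\sum_{\text{clusters }Q}\Big\langle\Big|\sum_{x\in Q}\partial_xf_t\Big|^2\ \Big|\ \text{active edges}\Big\rangle .
$$

Let $\epsilon$ be the probability that some active cluster has more than $u$ nodes. Cauchy–Schwarz gives

$$
\|f_t\|^2\le u\,\mathcal E(f_t)+\epsilon,
$$

a weak Poincaré inequality in the sense of [17]. Since $\frac d{dt}\|f_t\|^2=-2\mathcal E(f_t)$, it follows that $\|f_{t/2}\|^2\le e^{-t/u}+\epsilon$. Apply this on $G_L$ and use Lemmas 3 and 4:

$$
\mathcal C(t)\le e^{-t/u}+2n_Le^{-cu}+Ct^D2^{-L/2}.
$$

The choice $u=\sqrt t$, $L=\lfloor cu/2\rfloor$ yields $\mathcal C(t)\le e^{-c'\sqrt t}$ for large $t$.

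**Lags.** Lags have mean zero, so Lemmas 4 and 5 give

$$
\mathcal J(t)\le\exp(-te^{-Ch})+n_Le^{-c\Phi(h)}+Ct^D2^{-L/2}.
$$

Take $h=\lfloor\log t/(2C)\rfloor$ and $L=\lfloor c\Phi(h)/2\rfloor$. If $\Phi(h)/h\to\infty$, the factor $t^D$ is absorbed, and $\mathcal J(t)\le e^{-c'\Phi(\log t)}$. The remaining case, $b=1$, is treated at the end of Methods. With it, Theorem 1 is proved. ∎

## Discussion

For identical noisy oscillators, Theorem 1 establishes what [2] anticipated: hierarchical wiring alone produces metastability and anomalously slow fluctuations, with no parameter tuned. The resulting Griffiths regime fills the whole coupling axis. No $k>0$ gives global order, and none gives exponential relaxation.

The Lifshitz tail sought in [1, 2] does occur, with the predicted exponent, in the generator of the noisy dynamics. Write $\mathcal C(t)=\int e^{-\lambda t}\nu(d\lambda)$, where $\nu$ is the limiting averaged spectral measure of $e^{i\theta_o}$. Then

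$$
\mathcal C(t)-e^{-\lambda t}\le\nu([0,\lambda])\le e^{\lambda t}\mathcal C(t).
$$

Taking $t$ to be a suitable multiple of $\lambda^{-2}$ on each side gives $\nu([0,\lambda])=e^{-\Theta(1/\lambda)}$ as $\lambda\to0$.

The longest memory is carried by the lags. The usual argument that continuous symmetry weakens rare-region effects [7, 11] considers the direction of the local order, which is free to diffuse. A winding number is unaffected by this diffusion and can change only by crossing a barrier. Lags are accordingly sensitive to the statistics of the wiring, while the form of the law for phases is the same in all three classes. When link numbers have an exponential tail, part (d) shows that no single decay exponent describes all couplings. It also shows that $\int^\infty\mathcal J(t)\,dt$ diverges for all large $k$, although the static susceptibility is finite.

The results concern equilibrium and are asymptotic. The regions we construct are extremely rare, so the theorem makes no quantitative prediction for a connectome of a thousand nodes. We have not proved that $\gamma_-=\gamma_+$. We also do not treat $\alpha=1$, or heterogeneous natural frequencies, for which the dynamics is not reversible.

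## Methods

### Standard inequalities

We use three published results.

- **Ginibre [18].** On any finite graph and for any integer vector $\mathbf n$, the mean $\langle\cos(\mathbf n\cdot\theta)\rangle$ is non-negative and does not decrease when edges are added.
- **Reimer [19].** On a finite product probability space, the probability that several events are guaranteed by pairwise disjoint sets of coordinates is at most the product of their probabilities.
- **Holley–Stroock [20].** Multiplying a density by $e^V$ and normalizing multiplies its Poincaré constant by at most $e^{\sup V-\inf V}$.

Recall also that the Poincaré constant of a product is the maximum over its factors, and that it equals one for the uniform measure on the circle.

Say that a bundle lies *above* a node if its block contains that node. Let $W$ be a set of nodes. Suppose that above each node of $W$ the bundles of level at most $l$ contain at most $a$ links in total. Suppose also that at most $a'$ links of higher level touch $W$. Then, whatever the phases outside $W$, the conditional law on $W$ has Poincaré constant at most

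$$
\exp[2k(M^2+a+a')].\tag{8}
$$

To see this, remove the links of higher level, at a cost $e^{2k}$ each. The remaining measure is a product over $l$-blocks. In each block remove the top bundle, which leaves a product over the two halves. Continue in this way, and finally remove the clique edges.

### Volume growth and percolation: proof of Lemma 3

Related estimates for independent long-range edges appear in [21, 22]. The links in one of our bundles are dependent, so we treat each bundle as a single coordinate.

A *group* is a $0$-block or the set $S_\beta$ of endpoints of a bundle $\beta$. Let $\hat B_r(x)$ be the set of nodes joined to $x$ by a chain of at most $r$ successively overlapping groups. Mark each link open with probability $p$. Call a bundle open if one of its links is, and call every $0$-block open. Let $\hat K(x)$ be the set joined to $x$ by chains of open groups. Then $B_r\subset\hat B_r$, and we may take $K\subset\hat K$.

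The endpoint sets and open or closed states of the bundles form a finite product space. For a bundle of level $i$ above $x$, symmetry gives $\mathbb E[\mathbf 1_{x\in S_\beta}|S_\beta|^d]=\mathbb E|S_\beta|^{d+1}/n_i$. Hence

$$
\sum_{\beta\text{ of level}>l}\mathbb E\big[\mathbf 1_{x\in S_\beta}|S_\beta|^d\big]\le\mathbb E[(2A)^{d+1}]/n_l.\tag{9}
$$

Write $a_2=\mathbb E[(2A)^2]$.

**Mean volume.** Let $V(r)=\sup_s\mathbb E|\hat B_r(o)|$. By (9), $M\le V(1)<\infty$. Cut a shortest chain of length at most $2r$ at its $j$ bundles of level above $l$. Each of the $j+1$ pieces lies in one $l$-block, and at most one has length above $r$. Bound the number of possible ends of that piece by $n_l$.

The pieces and the cutting bundles use disjoint coordinates. Reimer's inequality and (9) give

$$
V(2r)\le n_l\sum_{j\ge0}(j+1)\big(a_2V(r)/n_l\big)^j.
$$

Choose $2a_2V(r)\le n_l<4a_2V(r)$. Then $V(2r)\le16a_2V(r)$, so $V$ grows at most polynomially.

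**Mean cluster size.** Let $\bar\chi_l=\mathbb E|\hat K(o)|$ in $G_l$. The same decomposition gives

$$
\bar\chi_s\le\bar\chi_l\sum_{j\ge0}(a_2\bar\chi_l/n_l)^j.
$$

To bound $\bar\chi_s$ uniformly in $s$, it suffices to show that $\bar\chi_l/n_l\to0$. By dominated convergence, this follows if $\hat K(o)$ is almost surely finite in the infinite hierarchy.

Fix $j$. Let $T$ be the first level such that the bundles above $o$ at levels $T+1,\dots,T+j$ are all closed. Bundles are closed independently with probability $\mathbb E(1-p)^A>0$, so $T$ is finite. Given $T$, the bundles of level above $T+j$ have their original law. By (2), one of them touches the $T$-block of $o$ with probability at most $2^{1-j}\mathbb EA$. Otherwise $\hat K(o)$ lies in that block. Letting $j\to\infty$ proves finiteness.

**Tails.** We adapt the tree-graph bound of Aizenman and Newman [23]. Let $X$ be $\hat B_r(o)$ or $\hat K(o)$, and let $V_0=\sup_s\mathbb E|X|\ge1$. Take a breadth-first tree from $o$ in the incidence graph of nodes and groups, using only open groups in the second case.

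Given $x_1,\dots,x_j\in X$, attach a labelled leaf to each. Keep the subtree joining these leaves to $o$, and suppress its non-branching vertices. The result has at most $2j-1$ edges, each representing a possibly empty chain between two nodes. For $X=\hat B_r(o)$ these chains have length at most $r$. Each branch point is a node, a $0$-block or a bundle, and the chains and branching bundles use disjoint coordinates.

Apply Reimer's inequality and sum over positions, starting from the leaves. Each edge contributes at most $V_0$. By (9), a branch point with $d$ children contributes at most

$$
1+M^d+\mathbb E[(2A)^{d+1}]\le d!\,C^d,
$$

because $A$ has an exponential moment. The factors $d!$ count the orderings of the children, and there are at most $j!\,16^j$ ordered trees of this kind with labelled leaves. Thus $\mathbb E|X|^j\le j!\,(CV_0^2)^j$, and so

$$
\mathbb E\exp(c|X|/V_0^2)\le2.
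$$

Markov's inequality gives the first two bounds. Jensen's inequality transfers the exponential moment to $\chi_o$, which gives the third. ∎

### Disagreement coupling

The next statement is a form of disagreement percolation [24].

**Lemma 6.** *Consider two probability measures on the phases of a finite graph, each obtained by multiplying the Gibbs density by positive single-node weights. Suppose the weights agree outside a set $S$. Then the measures can be coupled with $p$-percolation so that the two configurations agree outside $K(S)$.*

*Proof.* Introduce active edges for both measures. Given the states of any other edges, an edge is active with probability at most $p$.

Explore $K(S)$ one edge at a time, drawing a fresh uniform variable for each. Declare the edge open if the variable is at most $p$. Declare it active in either system if the variable is at most that system's conditional probability, given its states revealed so far.

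When the exploration ends, all edges leaving $K(S)$ are inactive in both systems. The conditional laws of the phases outside $K(S)$ then coincide, and we sample those phases identically. ∎

### Infinite-volume limit: proof of Lemma 4

Identify $G_L$ with the $L$-block $\Lambda$ of $o$ in $G_s$. Let $S$ be the set of nodes of $\Lambda$ touched by links of level above $L$. It is independent of $G_L$.

Take balls and clusters in $G_L$. Averaging over the root gives

$$
\mathbb E\sum_{x\in B_r(o)}|K(x)|=\mathbb E\big[|B_r(o)|\,|K(o)|\big],
$$

which is at most $Cr^D$ by Lemma 3. With (2), this yields

$$
\mathbb P\big(K(B_r(o))\cap S\ne\emptyset\big)\le Cr^D2^{-L}.\tag{10}
$$

Sample the phases outside $\Lambda$ from equilibrium. Use Lemma 6 to couple the conditional law inside $\Lambda$ with the Gibbs measure of $G_L$. Outside the event in (10), the nodes of $B_r(o)$ have the same initial phases and the same neighbours in both systems. By Lemma 3, all degrees in $G_L$ are at most $d_*=CL$, except with probability $C2^{-L}$.

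Drive both systems with the same noise. Let $e_i(t)\le\pi$ be the largest circular distance between their phases on $B_i(o)$. For $i\le r$, equation (1) gives

$$
e_i(t)\le2kd_*\int_0^te_{i+1}(u)\,du.
$$

Hence $e_1(t)\le\pi(2kd_*t)^r/r!$. For $r=\lceil C'Lt\rceil$ with $C'$ large, this is at most $\pi2^{-L}$. Both correlations therefore differ by at most $C(Lt)^D2^{-L}$, which implies the lemma. ∎

### Spectral gap: proof of Lemma 5

Let $h$ be a large integer and let $q$ be given by (3). Set

$$
r=h^6,\qquad V_1=h^2(r+1)^D,\qquad l=q+\lceil C_1\log h\rceil.
$$

Call a link *long* if its level exceeds $l$. For suitable constants $C_0$ and $C_1$, we claim that the following hold except with probability $Ne^{-c\Phi(h)}$.

1. All bundle sizes, all degrees and all $\chi_x$ are at most $h^2$, and $|B_{r+1}(x)|\le V_1$ for all $x$.
2. Above each node, the bundles of level at most $l$ contain at most $C_0h$ links.
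3. Fewer than $h$ long links touch any ball $B_r(x)$.

Property 1 follows from Lemma 3 and a union bound, since $\Phi(h)\le h^2$.

Property 2 is automatic in class (I). In the other classes $l=o(h)$, and $\mathbb Ee^{\eta F(A)}<\infty$ for some $\eta>0$. Convexity of $F$ gives, for independent copies of $A$,

$$
\mathbb P(A_1+\dots+A_l>h)\le C^le^{-\eta lF(h/l)}\le e^{-c\Phi(h)}.
$$

For property 3, condition on all bundle sizes and on the graph $G^-$ formed by the edges that are not long. We may assume that the sizes are at most $h^2$ and that $r$-balls in $G^-$ have at most $V_1$ nodes, since otherwise property 1 fails.

Suppose $h$ long links touch $B_r(x)$, and list the closest $h$ in order of distance from $x$. Follow a geodesic from $x$ to one of them. This shows that the link has an endpoint within $G^-$-distance $r$ of $x$ or of an endpoint of an earlier link. So each link must hit a set of at most $2hV_1$ nodes determined by its predecessors.

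Under the conditioning, distinct long links are independent, and the mean number at a given node is at most $2h^2/n_l$. For $C_1$ large, the probability that such a list exists is at most

$$
(4h^3V_1/n_l)^h\le2^{-lh/2}\le e^{-c\Phi(h)}.
$$

A union bound over $x$ proves the claim.

Now fix a graph with properties 1–3. By (8), the conditional law on any ball of radius at most $r$ has Poincaré constant at most $e^{Ch}$. We pass from balls to the whole graph by path coupling [25].

For each node $y$ and each $0\le i\le r$, give the ball $W=B_i(y)$ the weight $\omega_W=e^{-i/h^5}$. Let $Z$ be the total weight. Let $E_W$ be conditional expectation given the phases outside $W$, and put

$$
\mathsf Q=Z^{-1}\sum_W\omega_WE_W.
$$

For a node $x$, let $a_x\ge1$ be the total weight of the balls containing $x$. Let $b_x$ be the total weight of those adjacent to $x$ but not containing it. A centre at distance $d\in[1,r+1]$ from $x$ contributes $e^{-(d-1)/h^5}$ to $b_x$. If $d\le r-h^5$, it contributes at least $h^5/e$ times as much to $a_x$. Otherwise its contribution to $b_x$ is at most $e^{1-h}$. Thus

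$$
b_x\le eh^{-5}a_x+V_1e^{1-h},
$$

and so $h^4b_x\le a_x/2$ for large $h$.

Consider two configurations that differ only at $x$. Resampling a ball that contains $x$ removes the difference. By Lemma 6, resampling an adjacent ball creates at most $\sum_{y\sim x}\chi_y\le h^4$ new differences on average. Other balls create none. Hence $\mathsf Q$ contracts the Lipschitz seminorm for the Hamming distance by the factor $1-1/(2Z)$.

For bounded $f$ of mean zero, this gives $\|\mathsf Q^jf\|\le C_f(1-1/(2Z))^j$ for all $j$. Such functions are dense among those of mean zero, and $\mathsf Q$ is self-adjoint. Its spectral gap is therefore at least $1/(2Z)$, and

$$
\operatorname{Var}f\le2\sum_W\omega_W\|f-E_Wf\|^2\le2e^{Ch}\big(\max_xa_x\big)\,\mathcal E(f).
$$

Finally, $a_x\le(r+1)V_1$ is polynomial in $h$, so $\tau_N\le e^{C'h}$. ∎

### Power-law upper bound for exponential tails

When $b=1$, slow regions may lie within distance $t$ of $o$. We avoid them by conditioning on everything outside one block.

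Let $s\ge2L$, and keep $\Lambda$ and $S$ as in the proof of Lemma 4. Suppose $o\notin S$, which fails with probability at most $C2^{-L}$. Let $y\sim o$ and $f=j_{oy}$. Let $\tau_\Lambda$ be the largest Poincaré constant of the conditional laws on $\Lambda$. Since $|f|\le1$, and $\mathcal E(P_tf)\le1/t$ by the spectral theorem,

$$
\langle fP_tf\rangle=\langle(E_\Lambda f)P_tf\rangle+\langle f\,(P_tf-E_\Lambda P_tf)\rangle\le\langle|E_\Lambda f|\rangle+\sqrt{\tau_\Lambda/t}.
$$

The lag $f$ has mean zero under the Gibbs measure of $G_L$. By Lemma 6, $|E_\Lambda f|$ is at most twice the percolation probability that $K(B_1(o))$ meets $S$. By (10), this has average at most $C2^{-L}$.

The exponential moment of $A$ and a union bound show that, except with probability $C2^{-L}$, the bundles of level at most $2L$ above each node of $\Lambda$ contain at most $CL$ links. By (2), with an exception of the same size, no higher bundle touches $\Lambda$. Then (8) gives $\tau_\Lambda\le e^{CL}$. Therefore

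$$
\mathcal J(t)\le C2^{-L}+e^{CL}t^{-1/2}.
$$

Taking $L=\lfloor c\log t\rfloor$ with $c$ small gives $\mathcal J(t)\le t^{-c'}$ for large $t$. This is the remaining bound in (b), and it shows that $\gamma_-(k)>0$ in (d). ∎
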